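\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\im}{\operatorname{Im}}

\title{Bethe Meshes and the Complexity of Approximating the Global Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global minimum of the Bethe free energy of an associative binary pairwise Markov random field (MRF) can be approximated by discretization and graph cuts, but the cost of existing meshes grows with the degrees and weights of the model. We prove that the edge correlations at an optimum sum to at most the number $n$ of variables. It follows that $O(n/\eps)$ equally spaced values per variable give additive error $\eps$ for all degrees, weights and fields. For a model with $m$ edges we obtain a deterministic algorithm with run time $(mn/\eps)^{1+o(1)}$, apart from the cost of arithmetic on the parameters, and a strongly polynomial approximation scheme. We also prove a limit to further improvement: run time polynomial in the input size and $\log(1/\eps)$ would imply $\mathrm{FPT}=\mathrm{W}[1]$, even for maximum degree three.
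\end{abstract}

\section{Introduction}

The Bethe approximation replaces marginal inference in an MRF by the minimization of a free energy $F$ over locally consistent pseudo-marginals. Its stationary points are the fixed points of belief propagation \cite{YFW}. Since $F$ is not convex, message passing may settle far from the global minimum $F^*$. For associative binary models this minimum is of special interest, because $e^{-F^*}$ is a lower bound on the partition function \cite{Ruo}.

Weller and Jebara \cite{WJ13} gave the first polynomial time approximation scheme for $F^*$ on associative binary pairwise models. It requires maximum degree $O(\log n)$, and its run time bound is exponential in the size of the parameters. They asked whether one can do better than a weakly polynomial algorithm. We address this question with respect to both the parameters and the accuracy.

\subsection{Contribution}

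Our main algorithmic result is Theorem \ref{thm:main}. For every associative binary pairwise model, one minimum cut in a graph with $\tilde O(mn/\eps)$ arcs gives a point $q$ with $F(q)\le F^*+\eps$. Here $\tilde O$ hides powers of $\log(mn/\eps)$ only. The size of the graph does not depend on the maximum degree, the weights or the fields. In particular, any fixed error per variable is reached in time almost linear in $m$.

The idea is to round all coordinates of an optimum with one common random shift. On a mesh of width $1/k$, an edge with correlation coefficient $\rho$ then loses $O(\rho/k)$, however large its weight. Optimality forces the correlations to sum to at most $n$. We then reduce the $k^2$ arcs that represent an edge to $\tilde O(k)$.

Our second result, Theorem \ref{thm:hard}, concerns high accuracy. We give a polynomial time reduction from detecting a clique of size up to $\log N/\log\log N$ in an $N$-vertex graph to computing $N^{O(1)}$ bits of $F^*$. So unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm is polynomial in both the input size and $\log(1/\eps)$.

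\subsection{Related work}

Welling and Teh \cite{WT} expressed $F$ through the singleton marginals. Kor\v{c}, Kolmogorov and Lampert \cite{KKL} proposed discretizing these and exploiting submodularity. The scheme of \cite{WJ13} has run time $O(\eps^{-3/2}n^6\Sigma^{3/4}\Omega^{3/2})$, where $\Sigma$ is the density of the Hessian and $\Omega$ bounds its entries. The bound on $\Omega$ is exponential in $\Delta W$, for maximum degree $\Delta$ and maximum weight $W$. The closest later work is \cite{WJ14}, which removes the degree restriction and has run time $O(\eps^{-3}n^3m^3W^3)$.

Both methods benefit from almost linear time maximum flow \cite{flow}, which we also use, so it is fairest to compare the numbers of arcs. The mesh of \cite{WJ13} gives about $\Lambda mn/\eps$ arcs, where $\Lambda$ is its bound on the largest Hessian eigenvalue, again exponential in $\Delta W$. On a regular graph, the mesh of \cite{WJ14} gives about $m(n\Delta W/\eps)^2$ arcs.

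Koehler \cite{Koe} studied the special case where all fields have the same sign in the $\pm1$ parameterization. There, belief propagation reaches error $\eps$ in $O(mn(1+W)/\eps^2)$ rounds, and convex programming gives run time polynomial in $\log(1/\eps)$. Theorem \ref{thm:hard} shows that the latter guarantee does not extend to mixed fields unless $\mathrm{FPT}=\mathrm{W}[1]$. The theorem itself is an unconditional reduction. We do not assume the Exponential Time Hypothesis, a refutation of which has been announced \cite{OAI}.

Several of our tools have earlier sources. Rounding with a common threshold underlies the Lov\'asz extension and its continuous version \cite{Bach}. The Bethe Hessian was related to edge correlations in \cite{WF}. Lemma \ref{lem:sparse} adapts the dyadic construction of low discrepancy point sets; see \cite{ABN} for general measures. Encoding hard problems in sparse trigonometric polynomials goes back to Plaisted \cite{Pla}. Our circuits borrow dual rail encoding from monotone computation, and de Casteljau's scheme for Bernstein polynomials.

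\section{Preliminaries \& Notation}

The model on $\{0,1\}^n$ has energy $-\sum_i\theta_ix_i-\sum_{(i,j)\in\ce}W_{ij}x_ix_j$, with $m=|\ce|$. It is \emph{associative}, meaning that all $W_{ij}>0$. The fields $\theta_i$ are arbitrary. In run time bounds we take the graph to be connected, with $n\ge2$.

Let $\phi(t)=t\log t$ and $S(q)=-\phi(q)-\phi(1-q)$. A pairwise table with marginals $x,y$ has entries
\[
\mu_{11}=\xi,\quad \mu_{10}=x-\xi,\quad \mu_{01}=y-\xi,\quad \mu_{00}=1+\xi-x-y,
\]
and mutual information $I(x,y,\xi)=\sum_{a,b}\phi(\mu_{ab})+S(x)+S(y)$. Minimizing over nonnegative tables, put $\psi_W(x,y)=\min_\xi[I(x,y,\xi)-W\xi]$. The Bethe free energy is the continuous function
\[
F(q)=-\sum_i\big(\theta_iq_i+S(q_i)\big)+\sum_{(i,j)\in\ce}\psi_{W_{ij}}(q_i,q_j),\qquad q\in[0,1]^n .
\]

We use the following facts from \cite{WT,WJ13}. For $x,y\in(0,1)$ the minimizing table is positive and satisfies $\mu_{00}\mu_{11}=e^W\mu_{10}\mu_{01}$. Its covariance is $c=\xi-xy=(e^W-1)\mu_{10}\mu_{01}$. With $v_x=x(1-x)$ and $T=v_xv_y-c^2>0$,
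\begin{equation}\label{eq:hess}
\psi_{xx}=\frac{c^2}{v_xT},\qquad \psi_{xy}=-\frac cT,\qquad \psi_{yy}=\frac{c^2}{v_yT}.
\end{equation}
Also, $\partial F/\partial q_i-\log\frac{q_i}{1-q_i}$ is bounded \cite[\S3]{WJ14}, so $F$ has a global minimizer $q^*\in(0,1)^n$.

Write $\rho=c/\sqrt{v_xv_y}\in[0,1)$ for the correlation of an edge. Define
\[
Q_W(x,y)=\psi_W(x,y)+W\min(x,y)\ge0,\qquad Q_\infty(x,y)=I(x,y,\min(x,y)).
\]
For $x\le y$ we have $Q_\infty(x,y)=\phi(y-x)-\phi(y)-\phi(1-x)$.

\subsection{Submodularity \& graph cuts}\label{sec:cuts}

Let $\mathcal D_k=\{0,1/k,\dots,1\}$. Encode $q\in\mathcal D_k^n$ by bits $X_{ia}=\mathbf 1[kq_i\ge a]$ for $1\le a\le k$. Consider a sum of arbitrary singleton terms and of terms $-\nu X_{ia}X_{jb}$ with $\nu\ge0$. It is minimized by one minimum cut \cite{Ish,SF}, as follows. Infinite arcs enforce $X_{ia}\ge X_{i,a+1}$, and singleton terms are affine in the bits. Each product needs one further arc, since $-\nu XX'=\nu X(1-X')-\nu X$.

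\section{Bounds \& rounding to a uniform mesh}

\subsection{Bounds}

\begin{lemma}[Bounds for one edge]\label{lem:edge}
Let $w=-\psi_{xy}$ and $w_0=1-e^{-W}$. Then $w_0\le w\le w_0/|x-y|$. For $x\le y$,
\[
Q_W(x,y)=\int_0^x\!\!\int_y^1w\ \ge\ w_0\,x(1-y).
\]
Further, $0\le Q_\infty-Q_W\le e^{-W/2}$. Moving an argument by $v\le1$ changes $Q_W$ by $O(v\log(e/v))$, uniformly in $W\le\infty$.
\end{lemma}
\begin{proof}
Expanding gives $T=\mu_{10}\mu_{01}+c(\mu_{10}+\mu_{01})$, so $1/w=1/(e^W-1)+\mu_{10}+\mu_{01}$. The bounds on $w$ follow from $|x-y|\le\mu_{10}+\mu_{01}\le1$. The integral formula follows from $\psi(0,y)=0$ and $\psi(x,1)=-Wx$. It bounds both partial derivatives of $Q_W$ in absolute value by $\log(1/|x-y|)$, which gives the continuity estimate. Finally,
\[
0\le\partial Q_W/\partial W=\min(\mu_{10},\mu_{01})\le e^{-W/2}\sqrt{\mu_{00}\mu_{11}}\le\tfrac12e^{-W/2}.
\]
Hence $Q_W\to Q_\infty$, and integrating in $W$ completes the proof.
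\end{proof}

The next lemma is what removes the dependence on the degrees.

\begin{lemma}[Bounds on sums over edges]\label{lem:budget}
At $q^*$ we have $\sum_{\ce}\rho_{ij}\le n$. At any $q$ we have $\sum_\ce Q_{W_{ij}}(q_i,q_j)\le F(q)-F^*+n$.
\end{lemma}
\begin{proof}
Take the second derivative of $F$ at $q^*$ in the direction $(\sqrt{v_{q_i^*}})_i$. Each singleton contributes $1$. By \eqref{eq:hess}, each edge contributes
\begin{equation}\label{eq:diag}
\frac{2\rho^2-2\rho}{1-\rho^2}=-\frac{2\rho}{1+\rho}\le-\rho .
\end{equation}
The total is nonnegative, which proves the first claim.

For the second, let $X_i=\mathbf 1[U<q_i]$ with $U$ uniform on $[0,1)$. On binary points $F$ is the energy, and $\E X_iX_j=\min(q_i,q_j)$. So $F^*\le\E F(X)=F(q)-\sum Q_{W_{ij}}+\sum S(q_i)$, and $S\le1$.
\end{proof}

\subsection{Rounding}

For $x\le y$ let $r(x,y)=\sqrt{x(1-y)/((1-x)y)}$. This is the largest correlation that the two marginals allow.

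\begin{lemma}[Moving one coordinate]\label{lem:move}
Let $0<x<y<1$. Let $X$ have mean $x$ and take values in a subinterval of $[0,y]$ of length at most $h$. Then $\E Q_\infty(X,y)\le Q_\infty(x,y)+4h\,r(x,y)$. The same bound holds if instead $y$ is moved within $[x,1]$.
\end{lemma}
\begin{proof}
Put $d=y-x$, $b=1-y$ and $R=\sqrt{b/(d+b)}$. The second derivative of $s\mapsto Q_\infty(y-s,y)$ is $b/(s(s+b))$. For $s\ge d$ this is at most $R/d$. For $s\le d$ it is at most $R\sqrt d\,s^{-3/2}$, because $b/(s+b)\le\sqrt{b/(s+b)}\le R\sqrt{d/s}$.

The remainder of the first order expansion at $d$, evaluated at $d'\le d$, is therefore at most
\[
R\int_{d'}^d\frac{s-d'}s\sqrt{\frac ds}\,ds\le R\,\frac{d-d'}d\cdot2\sqrt d\,(\sqrt d-\sqrt{d'})\le\frac{2R(d-d')^2}d .
\]
The final bound also holds for $d'\ge d$. Since $\operatorname{Var}X\le h\min(x,d)\le2hxd/y$, the expected remainder is at most $4hRx/y\le4h\,r(x,y)$. The last statement follows from the symmetry $(x,y)\mapsto(1-y,1-x)$.
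\end{proof}

Let $\hat x=\lfloor kx+U\rfloor/k$, with the same uniform $U\in[0,1)$ for all coordinates. Note that $\E\hat x=x$.

\begin{lemma}[Rounding an edge]\label{lem:round}
For $x,y\in(0,1)$ with correlation $\rho$, we have $\E\psi(\hat x,\hat y)\le\psi(x,y)+10\rho/k$.
\end{lemma}
\begin{proof}
Among all couplings of $\hat x$ and $\hat y$, the common shift maximizes the probability that both round up. Since $\psi_{xy}\le0$, it minimizes $\E\psi$. So it is enough to prove the bound for some coupling. By \eqref{eq:diag}, $\psi(x,x)$ is concave in $x$, which settles the case $x=y$.

Assume $x<y$ and put $\lambda=c/(x(1-y))\in[0,1]$, so that $\rho=\lambda r(x,y)$. On the triangle $0\le s\le t\le1$ define
\[
\xi_\lambda=st+\lambda s(1-t),\qquad H(s,t)=I(s,t,\xi_\lambda)-W\xi_\lambda .
\]
Then $H\ge\psi$, with equality at $(x,y)$. Differentiating twice gives
\[
H_{ss}=\frac{\lambda^2(1-t)}{(1-s)(1-s+\lambda s)(t-\xi_\lambda)}\le\frac{\lambda(1-t)}{(1-s)(t-s)}=\lambda\,(Q_\infty)_{ss},
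\]
where we used $1-s+\lambda s\ge\lambda$ and $\xi_\lambda\le s$. By symmetry the same inequality holds in $t$. So a move as in Lemma \ref{lem:move}, from $(s,t)$ with $h=1/k$, raises $\E H$ by at most $4\lambda r(s,t)/k$. This is also true for $s=0$, since $H(0,t)=0$.

Suppose $[x,y]$ contains a mesh point. Round $x$ to $X$, and then round $y$ independently. Both moves stay in the triangle. As $X\le1-1/k$, we have $1-X\ge(1-x)/2$, and Jensen's inequality gives $\E r(X,y)\le\sqrt2\,r(x,y)$. The total cost is at most $(4+4\sqrt2)\rho/k\le10\rho/k$.

Otherwise $x_0<x<y<x_0+1/k$ for a mesh point $x_0$. Move $x$ to $x_0$ or $y$, preserving its mean, at cost at most $4\rho/k$. If it lands on $x_0$, round $y$, at cost at most $4\lambda r(x_0,y)/k\le4\rho/k$. If it lands on $y$, round both coordinates together. By concavity on the diagonal this gives $\E\psi\le\psi(y,y)\le H(y,y)$. Each coordinate ends in $\{x_0,x_0+1/k\}$ with its original mean, so this is a valid coupling.
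\end{proof}

\begin{theorem}[A mesh for all associative models]\label{thm:mesh}
For every associative model and every $k\ge1$,
\[
\min_{q\in\mathcal D_k^n}F(q)\le F^*+11n/k .
\]
\end{theorem}
\begin{proof}
Round $q^*$. By Lemmas \ref{lem:round} and \ref{lem:budget}, the edges cost at most $10n/k$ in expectation. For a singleton, the $\chi^2$ bound on relative entropy gives
\[
S(x)-\E S(\hat x)=\E\,\mathrm{KL}(\hat x\|x)\le\operatorname{Var}(\hat x)/v_x .
\]
Among mesh valued variables with mean $x$, the variable $\hat x$ has least variance. Comparing with a binomial proportion gives $\operatorname{Var}(\hat x)\le v_x/k$.
\end{proof}

The order $n/k$ is best possible for this mesh. To see this, let all weights tend to $0$ and choose the fields so that $q^*_i=1/(2k)$.

\section{Sparse graph cuts}

On the mesh, $-\psi$ is given by the \emph{leading sums} $\sum_{a'\le a,\,b'\le b}\nu_{a'b'}$ of a nonnegative matrix. We replace this matrix by a sparse one, without reading all of it.

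\begin{lemma}\label{lem:sparse}
Let $A$ be a nonnegative matrix with at most $k$ rows and columns and total mass $M$. Let $N\ge2$ be a power of two. With $(N+k)\log^{O(1)}(Nk)$ arithmetic operations and queries to leading sums of $A$, we can find a nonnegative matrix with at most $N+2k$ nonzero entries, the same row and column sums as $A$, and all leading sums within $O(MN^{-1}\log^2N)$ of those of $A$.
\end{lemma}
\begin{proof}
We may assume $M>0$ and scale so that $M=N$. Represent the rows by consecutive intervals whose lengths are the row sums, and likewise the columns. Spread each entry uniformly over its rectangle. This gives a measure $\nu$ on $[0,N]^2$ with Lebesgue marginals.

To each dyadic interval $J\subseteq[0,N]$ of length at least $1$ we assign a set $Y_J\subseteq\{1,\dots,N\}$ of size $|J|$, starting with the whole set. Let $J'$ and $J''$ be the halves of $J$. Define $\tau(u)=\nu(J'\times[0,y])$, where $y$ is any point with $\nu(J\times[0,y])=u$. Both $\tau(u)$ and $u-\tau(u)$ are nondecreasing and $1$-Lipschitz, and $\tau(|J|)=|J|/2$. Values of $\tau$ are found by binary search and linear interpolation.

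Send the $j$th smallest element of $Y_J$ to $J'$ if $\lfloor\tau(j)\rfloor>\lfloor\tau(j-1)\rfloor$, and to $J''$ otherwise. Exactly $\lfloor\tau(j)\rfloor$ of the first $j$ elements go to $J'$. Hence the error
\[
\sup_y\big|\,|Y_J\cap[0,y]|-\nu(J\times[0,y])\big|,
\]
which starts at $1$, grows by at most $1$ at each level.

The unit intervals define a permutation $\pi$. Put unit mass uniformly on the diagonal of each square $[i-1,i]\times[\pi(i)-1,\pi(i)]$. This measure again has Lebesgue marginals. An initial interval is a union of $O(\log N)$ dyadic intervals and a piece of length less than $1$, so the two distribution functions differ by $O(\log^2N)$. The masses of the original rectangles form the new matrix. Each row or column boundary cuts at most one diagonal, so at most $N+2k$ entries are nonzero.
\end{proof}

\begin{lemma}[A sparse edge]\label{lem:sparseedge}
Let $k\ge4$ be a power of two. In $\tilde O(k)$ operations we can find $\tilde\nu\ge0$, with $O(k\log^5k)$ nonzero entries, such that $\tilde\psi(x,y)=-\sum_{a\le kx,\,b\le ky}\tilde\nu_{ab}$ satisfies
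\[
|\tilde\psi-\psi_W|\le Q_W/k+1/(mk)\quad\text{on }\mathcal D_k^2 .
\]
\end{lemma}
\begin{proof}
First suppose that $Q_W$ can be evaluated exactly. Let $\nu_{ab}$ be the integral of $w$ over the mesh cell $(a,b)$. The leading sums of $\nu$ are the values of $-\psi_W$. Keep the $k$ diagonal entries, and call the remaining matrix $A$. After the diagonal is tabulated, any rectangle sum of $A$ takes $O(1)$ operations. By Lemma \ref{lem:edge}, each row or column sum of $A$ is at most
\[
2w_0\int_0^{1/k}\log(1/s)\,ds=2w_0(1+\log k)/k .
\]

Cut $[0,1]$ at $1/k,2/k,4/k,\dots,1/2$ and at the mirror images of these points. This splits $A$ into $O(\log^2k)$ blocks. Apply Lemma \ref{lem:sparse} to each block. Row and column sums are preserved, so a block $J\times J'$ causes an error at the mesh point $(x,y)$ only if $x$ is interior to $J$ and $y$ is interior to $J'$. There is at most one such block.

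To bound its mass, assume by symmetry that $x\le y$. We have $|J|\le x$ and $|J'|\le1-y$. If $\max(x,1-y)\ge1/4$, the mass is at most
\[
2w_0(1+\log k)\min(x,1-y)\le8(1+\log k)\,w_0\,x(1-y).
\]
Otherwise $J\subseteq[0,1/4]$ and $J'\subseteq[3/4,1]$, so $w\le2w_0$ on the block and the mass is at most $2w_0x(1-y)$. In both cases Lemma \ref{lem:edge} bounds the mass by $8(1+\log k)Q_W(x,y)$. Taking $N=O(k\log^3k)$ makes the error at most $Q_W/k$.

For finite precision, evaluate $Q_W$ by a fixed procedure with error at most $\zeta=1/(13mk^3)$, returning $0$ when $xy=0$. This takes $\log^{O(1)}(1/\zeta)$ time, since Lemma \ref{lem:edge} lets us cap $W$ at $2\log(2/\zeta)$ for this purpose. Call the result $Q'$, and run the construction on $Q'-W\min(x,y)-4\zeta k^2xy$. This function is within $5k^2\zeta$ of $\psi_W$, and its matrix has entries in $[\nu_{ab},\nu_{ab}+8\zeta]$. The added error is at most $13k^2\zeta=1/(mk)$.
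\end{proof}

\section{The Global Optimum for Any Associative Model}

\begin{theorem}\label{thm:main}
Take any associative binary pairwise model and $0<\eps\le n$. A deterministic algorithm finds $q$ with $F(q)\le F^*+\eps$, and a number within $\eps$ of $F^*$, using one minimum cut in a graph with $O(n^2/\eps)$ nodes and $\tilde O(mn/\eps)$ arcs. If each parameter has at most $b$ bits, the run time is $(mn/\eps)^{1+o(1)}b^{O(1)}$. Alternatively, $\tilde O(mn^3/\eps^2)$ arithmetic operations suffice, whatever the parameters.
\end{theorem}
\begin{proof}
Let $k$ be the least power of two with $k\ge32n/\eps$. Form $\tilde F$ on $\mathcal D_k^n$ by applying Lemma \ref{lem:sparseedge} to each edge. Allow a further total error of $1/k$ for rounding entropies and capacities. By Section \ref{sec:cuts}, a cut in a graph of the stated size gives a minimizer $\tilde q$ of $\tilde F$.

Write $g=F-F^*$. Lemma \ref{lem:budget} gives $|\tilde F-F|\le(g+2n)/k$ on the mesh. Comparing $\tilde q$ with the point from Theorem \ref{thm:mesh},
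\[
(1-1/k)\,g(\tilde q)\le(1+1/k)\,11n/k+4n/k .
\]
Since $k\ge32$, we obtain $g(\tilde q)\le16n/k\le\eps$ and $|\tilde F(\tilde q)-F^*|\le19n/k\le\eps$.

A maximum flow with $M$ arcs and integer capacities at most $C$ can be found deterministically in time $M^{1+o(1)}\log C$ \cite[Theorem 1.1]{flow}. Here $\log C=O(b+\log(mk))$. With $V$ nodes and arbitrary capacities, $O(VM\log V)$ operations suffice \cite{GT}. These give the two bounds.
\end{proof}

\section{Circuits \& fast oscillation}\label{sec:osc}

We turn to the lower bound. Letters other than $F,S,Q,W,\phi$ are reused from here on.

Call a polynomial \emph{simple} if it has the form $\sum_if_i(q_i)-\sum_{i<j}J_{ij}q_iq_j$ with all $J_{ij}\ge0$. Each $f_i$ is given by its full list of coefficients. A simple polynomial $G(t,q)$ \emph{realizes} a function $V(t)$ with \emph{error} $\eps$ and \emph{radius} $\varrho$ if
\begin{itemize}
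\item $G(t,q)\ge V(t)-\eps$ whenever all variables lie in $[0,1]$; and
\item for each $t\in[\varrho,1-\varrho]$ there is $q$ with all $|q_i-t|\le\varrho$ and $G(t,q)\le V(t)+\eps$.
\end{itemize}

We will realize a cosine whose frequency is superpolynomial in the size of $G$. The key step multiplies the frequency by $2^p$ while using only $p^{O(1)}$ copies of the previous construction. To do this we build an energy that is constant along a curve, and then prescribe $4^p$ of its harmonics along that curve with a very weak polynomial of degree only $O(p)$.

Throughout, $p$ is a sufficiently large integer, $d=2^p$, $P=4^p$ and $\beta=10^{-3}$. Let $\Omega=\{t\in\mathbb C:|\im t|\le2\}$. For functions of $t$, $\|\cdot\|$ is the supremum over $\Omega$. Put $z_j(t)=e^{\mathrm ijt-2|j|}$, so that $\|z_j\|=1$.

\subsection{Generating many harmonics}

Let $A_0,\dots,A_4$ be the functions $s$, $s\pm2\beta\cos s$ and $s\pm2\beta\sin s$. Their average is $s$. A \emph{circuit} has nodes $s_0=t$ and
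\[
s_k=\sum_{l<k}\sum_{a=0}^4w_{kla}A_a(s_l)\quad(1\le k\le K),\qquad w_{kla}\ge0,\quad\sum_{l,a}w_{kla}=1 .
\]
Every function $s+\beta'\cos(s+\alpha)$, with $\alpha,\beta'$ real and $|\beta'|\le\beta$, is a convex combination of the $A_a$. So it may be used in a circuit.

\begin{lemma}\label{lem:circuit}
There is a circuit with $K=O(p^4)$, all $w_{kla}\ge\lambda=2^{-O(K)}$ and all $\|s_k-t\|\le1/10$, together with polynomials $Z_j$ for $|j|\le P$, such that
\[
\|Z_j(s(t))-z_j\|\le\frac1{20P}.
\]
The $Z_j$ are polynomials in one common set of $O(p)$ differences of nodes. They have degree $O(p)$ and coefficients of modulus $2^{O(p^2)}$. The coefficients of $Z_{-j}$ are conjugate to those of $Z_j$.
\end{lemma}
\begin{proof}
Let $r=C_0p$, for a large integer constant $C_0$. Put
\[
\gamma=(1+\beta^2\sinh^22)^{1/2},\qquad\bar\gamma=(1+\beta^2\cosh^22.01)^{1/2},\qquad\delta=\gamma^{-0.95r}.
\]
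Since $\cosh^22.01<1.1\sinh^22$, we have $\bar\gamma\le\gamma^{1.1}$, and so $\bar\gamma^r\le\delta^{-1.2}$.

A \emph{pair} consists of two nodes $\chi\pm u$, with \emph{carrier} $\chi$ and \emph{signal} $u$. All estimates below are for $t\in\Omega$, and all carriers will stay within $0.01$ of $t$. We use three operations.

\emph{Mixing.} Take pairs $\chi_j\pm u_j$ and real numbers $a_j$ with $\sum|a_j|\le1$. Choose $\pi_j\ge|a_j|$ with sum $1$. Then $\sum\pi_j\chi_j\pm\sum a_ju_j$ are convex combinations of the given nodes.

\emph{Squaring.} Use the nodes $\chi,\chi+u,\chi-u$ with weights $\frac12,\frac14,\frac14$. For any real $\alpha$ we obtain a pair with carrier $\chi$ and signal
\[
\tfrac\beta4\big[2\cos(\chi+\alpha)-\cos(\chi+u+\alpha)-\cos(\chi-u+\alpha)\big]=\tfrac\beta4\cos(\chi+\alpha)\,u^2+O(|u|^4).
\]

\emph{Amplifying.} Suppose $|u|=O(\delta^2)$. Choose a real $\tau$ and numbers $\sigma_a\in[-1,1]$ for $|a|\le r$. Start from $s_{0,a}=\chi+\sigma_au$, and for $|a|\le r-j-1$ set
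\[
s_{j+1,a}=\tfrac12\big[s_{j,a+1}+\beta\sin(s_{j,a+1}+\tau)\big]+\tfrac12\big[s_{j,a-1}-\beta\sin(s_{j,a-1}+\tau)\big].
\]
With $x=\beta\cos(\chi+\tau)$, the deviations $u_{j,a}=s_{j,a}-\chi$ satisfy
\[
u_{j+1,a}=\tfrac{1+x}2\,u_{j,a+1}+\tfrac{1-x}2\,u_{j,a-1}+O\big(\max_a|u_{j,a}|^2\big).
\]
We have $\frac12(|1+x|+|1-x|)\le(1+|x|^2)^{1/2}\le\bar\gamma$ and $r\bar\gamma^r|u|=o(1)$. By induction $|u_{j,a}|\le2\bar\gamma^j|u|$, and hence
\[
u_{r,0}=G(\chi+\tau)\,u+O(r\bar\gamma^{2r}\delta^4)=G(\chi+\tau)\,u+O(\delta^{3/2}).
\]
Here $G$ is the response of the linear recursion. It is a real trigonometric polynomial of degree at most $r$, and $|G(\chi+\tau)|\le\bar\gamma^r$.

For $\sigma_a=e^{\mathrm ia\varphi}$ the linear response would be $(\cos\varphi+\mathrm i\beta\sin\varphi\cos t)^r$. Take $\varphi=\arctan(\beta\sinh2)$. The response then equals $\gamma^r$ at $t=\pi/2+2\mathrm i$. So for one of the choices $\sigma_a=\cos a\varphi$ and $\sigma_a=\sin a\varphi$, some Fourier coefficient of $G$, with index $0\le M\le r$, satisfies
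\[
|\hat G_M|\,e^{2M}\ge\gamma^r/(4r+2).
\]

Running the recursion with both $\sigma$ and $-\sigma$ gives a pair. Mix these pairs over $\tau_l=2\pi l/(2r+1)$, $0\le l\le2r$, with coefficients $\cos(M\tau_l-\alpha+\arg\hat G_M)/(2r+1)$. By discrete orthogonality the resulting signal is $|\hat G_M|\cos(M\chi+\alpha)\,u+O(\delta^{3/2})$. The carrier is $\chi+O(\delta^{3/2})$.

\emph{Combining the operations.} Let $L=M+1$, and take a pair with $|u|\le2\delta$. Square and then amplify, once for each term on the right of
\[
\cos(L\chi+\alpha)=\cos(M\chi+\alpha)\cos\chi-\sin(M\chi+\alpha)\sin\chi .
\]
Mix the two results with coefficients $\pm\frac12$. The coefficient of $\cos(L\chi+\alpha)u^2$ is $\beta|\hat G_M|/8$, which exceeds $6\delta^{-1}e^{-2L}$ for large $r$. After scaling down, we have a pair with carrier $\chi+O(\delta^{3/2})$ and signal
\begin{equation}\label{eq:module}
6\delta^{-1}e^{-2L}\cos(L\chi+\alpha)\,u^2+O(\delta^{3/2}).
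\end{equation}
This uses $O(r^3)$ nodes.

Put $M_0=1$ and $M_{j+1}=2M_j+L$. Define
\[
X_j=\delta e^{-2M_j}\cos M_jt,\qquad Y_j=\delta e^{-2M_j}\sin M_jt .
\]
Both have norm at most $\delta$. The pairs $t\pm X_0$ and $t\pm Y_0$ are available directly. We have
\begin{align*}
X_{j+1}&=\delta^{-1}e^{-2L}\big[(X_j^2-Y_j^2)\cos Lt-2X_jY_j\sin Lt\big],\\
Y_{j+1}&=\delta^{-1}e^{-2L}\big[(X_j^2-Y_j^2)\sin Lt+2X_jY_j\cos Lt\big],
\end{align*}
and $2XY=2(\frac{X+Y}2)^2-2(\frac{X-Y}2)^2$. So each update is a mixture of four signals \eqref{eq:module}, with coefficients of moduli $\frac16,\frac16,\frac13,\frac13$.

Perform $2p$ updates. Carriers stay within $O(p\delta^{3/2})$ of $t$. Replacing $\chi$ by $t$ in \eqref{eq:module} therefore costs $O(Lp\delta^{5/2})=O(\delta^{3/2})$. The signal errors satisfy $e_{j+1}\le C(e_j+\delta^{3/2})$ for an absolute constant $C$, so all are at most $2^{O(p)}\delta^{3/2}$, with a constant independent of $C_0$. For large $C_0$ this is less than $\delta$, as the induction requires. All nodes stay within $O(\delta^{0.8})$ of $t$.

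Any $0\le l\le P$ has a greedy expansion $l=\sum_{j\le2p}n_jM_j$ with $n_0\le L+1$ and all other $n_j\le2$. This holds because $M_{2p}\ge P$ and $M_{j+1}\le3M_j$ for $j\ge1$. Thus
\[
z_{\pm l}=\prod_j\big((X_j\pm\mathrm iY_j)/\delta\big)^{n_j},
\]
a product of $O(p)$ factors of norm $1$. Define $Z_{\pm l}$ by replacing each $X_j$ and $Y_j$ with half the difference of its two nodes. The error is $O(r)2^{O(p)}\delta^{1/2}$, which is at most $1/(40P)$ for large $C_0$.

Finally, mix the weights of every node with uniform weights, in proportion $\lambda'$. By induction along the circuit this changes the nodes by at most $2^{O(K)}\lambda'$. A suitable $\lambda'=2^{-O(K)}$ gives all the claims.
\end{proof}

\subsection{Weak polynomial terms}

Any polynomial can be added to a simple one if it is weak enough relative to the couplings.

\begin{lemma}\label{lem:weak}
Let $Z$ be a polynomial of degree at most $g$ in $v$ variables, with coefficients in $[-1,1]$, and let $0<\varrho\le1/2$. There are $\Lambda\le2^{(g+v)^{O(1)}}/\varrho$ and a simple polynomial $G(q,x)$, with at most $2^{g+v}$ new variables $x$ and degree $O(P+\log\Lambda)$, such that the difference
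\[
G(q,x)-\Big(Z(q)-\Lambda\sum_{i<j}q_iq_j\Big)
\]
is at least $-2^{-P}$ on the unit cube. For each $q\in[\varrho,1-\varrho]^v$, it is at most $2^{-P}$ at some $x$ with all coordinates in $[\min q_i-\varrho,\max q_i+\varrho]$.
\end{lemma}
\begin{proof}
Apply the polarization identity
\[
y_1\cdots y_j=\frac1{j!}\sum_{B\subseteq\{1,\dots,j\}}(-1)^{j-|B|}\Big(\sum_{i\in B}y_i\Big)^j
\]
to each monomial. This writes $Z$ as a sum of at most $2^{g+v}$ terms $f(s)$. In each, $f$ is a univariate polynomial and $s$ is the mean of a multiset of at most $g$ variables.

Choose $\Lambda_0$ so that $|f|,|f'|,|f''|\le\varrho\Lambda_0$ on the complex disc $|s|\le9$, for every term. Then $\Phi(s)=s^2/2-f(s)/\Lambda_0$ is convex on $[-9,9]$. By contraction, $\Phi'$ has an analytic inverse on $|x|\le8$. So the Legendre transform $\Phi^*$ is analytic and $O(1)$ there. For $x,s\in[0,1]$, Young's inequality gives
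\[
f(s)\le\Lambda_0\big[\Phi^*(x)-xs+s^2/2\big],
\]
with equality at $x=\Phi'(s)$, which is within $\varrho$ of $s$.

Replace each term by this right side, with its own variable $x$, and truncate the Taylor series of $\Phi^*$. The only positive mixed coefficients come from the terms $s^2/2$. They are dominated by $-\Lambda\sum q_iq_j$ if $\Lambda=2^{g+v}\Lambda_0$.
\end{proof}

\subsection{Multiplying the frequency}

A \emph{wave} is a real trigonometric polynomial $U$ of degree at most $D$ with $\sum_j|\hat U_j|\le1$. The next lemma fixes $D$.

\begin{lemma}\label{lem:mult}
There is $D=p^{O(1)}$ such that the following holds for $d\le\omega\le2^{p^2}$. Suppose that for every wave $U$, the function $U(\omega t)$ can be realized with error $\eps$ and radius $\varrho$. Then for every wave $U$, the function $U(d\omega t)$ can be realized with error $e^{3dD}(\eps+2^{-P})$ and radius $\varrho+2/\omega$. The construction uses $5K+5$ of the given realizations and $2^{O(p)}$ further variables.
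\end{lemma}
\begin{proof}
We write $B$ for bounds of the form $2^{p^{O(1)}}$, which may change from line to line. They never depend on $D$ or on the parameter $\eta$ below.

\emph{Step 1: an energy that vanishes along the circuit.} Take the circuit of Lemma \ref{lem:circuit}. Introduce variables $y_{ka}$ for $0\le k\le K$ and $0\le a\le4$. Set $y_{00}=t$, and let $y$ denote the other variables. Put $y^*_{ka}(t)=A_a(s_k(t))$.

We have $2\beta\cosh5<0.15$. So, by contraction, each $A_a$ has an analytic inverse on $|\im x|\le4$. For $a<b$ let $T=A_b\circ A_a^{-1}$, and define for real $x,x'$
\[
\Gamma_{ab}(x,x')=\int_{T^{-1}(x')}^x\big(T(u)-x'\big)\,du .
\]
This vanishes when $x'=T(x)$, and it is at least $\frac14\big(A_a^{-1}(x)-A_b^{-1}(x')\big)^2$. The partial derivatives of $\Gamma_{ab}-(x-x')^2/2$ are $T(x)-x$ and $T^{-1}(x')-x'$. Both are $2\pi$-periodic, and analytic and bounded on the strip $|\im|\le4$.

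With $\kappa=\lambda/20$, define
\[
E_0=\sum_{k=0}^K\kappa^k\sum_{a<b}\Gamma_{ab}(y_{ka},y_{kb})+\sum_{k=1}^K\frac{\kappa^k}2R_k^2,\qquad R_k=\frac15\sum_ay_{ka}-\sum_{l<k,\,a}w_{kla}y_{la}.
\]
Then $E_0$ is a quadratic polynomial plus $\sum V_{ka}(y_{ka})$, where each $V_{ka}$ is $2\pi$-periodic, and analytic and $O(1)$ on $|\im|\le4$. Adding $2\pi$ to all variables leaves $E_0$ unchanged.

Every mixed coefficient of the quadratic polynomial is at most $-\kappa^{K+1}$. Indeed, within node $k$ it is at most $-\frac{24}{25}\kappa^k+2\kappa^{k+1}$. Between nodes $l<k$ it is at most $-\lambda\kappa^k/5+2\kappa^{k+1}=-2\kappa^{k+1}$.

For real arguments, $E_0$ controls every $R_k$ and every difference $A_a^{-1}(y_{ka})-y_{k0}$. Induction along the circuit then gives
\begin{equation}\label{eq:growth}
E_0(t,y)\ge\|y-y^*(t)\|_\infty^2/B .
\end{equation}

For all $t\in\Omega$, $E_0$ and its gradient vanish at $y^*(t)$. Let $H(t)$ be its Hessian in $y$ at that point. For a displacement $\dot y$ with $\dot y_{00}=0$, put $\dot s_{ka}=\dot y_{ka}/A_a'(s_k)$. The Hessian form is
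\[
\sum_k\kappa^k\sum_{a<b}A_a'(s_k)A_b'(s_k)\,(\dot s_{ka}-\dot s_{kb})^2+\sum_{k\ge1}\kappa^k\dot R_k^2 .
\]
Use $\dot s_{ka}-\dot s_{k0}$ (for $a\ge1$) and $\dot R_k$ as coordinates. They determine $\dot y$ node by node, through a map of norm $2^{O(K)}$. In these coordinates the form is block diagonal. Since $\operatorname{Re}(A_a'A_b')\ge\frac12$, its real part is at least $\kappa^K/2$ times the identity. Hence $H(t)^{-1}$ has norm at most $B$ on $\Omega$, and $H(t)$ is positive definite for real $t$.

\emph{Step 2: truncation and perturbation.} Let $\eta=2^{-p^{C_1}}$, where the constant $C_1$ is large enough that $\eta$ is negligible against all the bounds $B$ that occur. Let $V^D_{ka}$ be the Fourier series of $V_{ka}$ truncated at degree $D$. Choose $D=O(\log(K/\eta))$ so that the truncation errors on $|\im|\le3$ sum to at most $\eta$. For $b\in\mathbb C^{2P+1}$ with $\|b\|_\infty\le8\eta$, put
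\[
E_b=E_0+\Delta_b,\qquad\Delta_b=\sum_{k,a}(V^D_{ka}-V_{ka})(y_{ka})+\sum_{|j|\le P}b_jZ_j(y_{00},\dots,y_{K0}).
\]

For $t\in\Omega$ and $\|y-y^*(t)\|_\infty\le\frac12$, we have $|E_0|\le B$ and $|\Delta_b|\le B\eta$. By Cauchy's estimates, $y\mapsto y-H(t)^{-1}\nabla E_b(t,y)$ is a $\frac12$-contraction of a complex ball $\mathcal B_t$ of radius $1/B$ about $y^*(t)$. Its fixed point $y_b(t)$ is within $B\eta$ of $y^*(t)$. The critical value satisfies
\begin{equation}\label{eq:value}
g_b(t):=E_b(t,y_b(t))=\Delta_b(t,y^*(t))+O(B\eta^2).
\end{equation}
It is analytic in $(t,b)$. It is $2\pi$-periodic in $t$, because the $Z_j$ depend only on differences. By Cauchy's estimate in $b$, the remainder in \eqref{eq:value} is $B\eta$-Lipschitz in $b$ on $\|b\|_\infty\le4\eta$.

\emph{Step 3: prescribing the harmonics.} For $g$ periodic and analytic on $\Omega$, let $\langle g\rangle=(e^{2|j|}\hat g_j)_{|j|\le P}$. Shifting the contour gives $|\hat g_j|\le e^{-2|j|}\|g\|$ for all $j$, so $\|\langle g\rangle\|_\infty\le\|g\|$. Note that $\langle z_j\rangle$ is the $j$th unit vector.

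Let $\sigma=\eta e^{-2dD}$ and $U_d(t)=U(d\cdot t)$, so that $\|\sigma U_d\|\le\eta$. Consider the map
\[
b\mapsto b-\langle g_b-\sigma U_d\rangle .
\]
By \eqref{eq:value}, its value at $0$ has norm at most $3\eta$. By Lemma \ref{lem:circuit}, its Lipschitz constant on $\|b\|_\infty\le4\eta$ is at most $(2P+1)/(20P)+B\eta\le\frac14$. So it has a fixed point $b$ in that ball. The map preserves the condition $b_{-j}=\bar b_j$, so $E_b$ is real for real arguments.

Since $dD\le P$, the function $g_b-\sigma U_d$ consists exactly of the harmonics of $g_b$ with $|j|>P$. As $\|g_b\|\le1$,
\begin{equation}\label{eq:tail}
|g_b(t)-\sigma U_d(t)|\le2\sum_{j>P}e^{-2j}\le2^{-P}\qquad\text{for real }t .
\end{equation}

\emph{Step 4: the real minimum.} Let all variables lie in $[0,\omega]$. The $Z_j$ have degree $O(p)$ and $\omega\le2^{p^2}$, so still $|\Delta_b|\le B\eta$. Outside $\mathcal B_t$, \eqref{eq:growth} gives $E_b>g_b(t)$. On the real points of $\mathcal B_t$ the function $E_b$ is convex, and $y_b(t)$ is a real critical point. Thus $E_b(t,y)\ge g_b(t)$ on the whole cube. Equality holds at $y_b(t)$, whose coordinates are within $1$ of $t$.

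\emph{Step 5: conversion to a simple polynomial.} Substitute $y_{ka}=\omega q_{ka}$. Each $V^D_{ka}$ is a wave times a positive factor $O(1)$. Replace it by the corresponding multiple of a given realization, attached at $q_{ka}$.

The polynomial $\sum b_jZ_j$ has $O(p)$ variables, degree $O(p)$ and coefficients at most $B\eta$. Apply Lemma \ref{lem:weak} with radius $1/\omega$, scaled by $B\eta$. This needs couplings of size $B\eta\Lambda\le\kappa^{K+1}$, which the quadratic part of $E_0$ supplies.

The result is a simple polynomial. Divide it by $\sigma$. By Step 4 and \eqref{eq:tail}, it realizes $U(d\omega q_{00})$ with radius $\varrho+2/\omega$ and error
\[
O(K)\,\sigma^{-1}(\eps+2^{-P})\le e^{3dD}(\eps+2^{-P}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cos}
For $0\le f\le2^{p^2/\log_2p}$ and any phase $\alpha$, the function $\cos(ft+\alpha)$ is realized, with error $2^{-P/2}$ and radius $1/12$, by a simple polynomial with rational coefficients. Given $f$ and $\alpha$ to $2^{O(p)}$ bits, this polynomial can be computed in time $2^{O(p)}$.
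\end{theorem}
\begin{proof}
For $\omega<d^2$ and any wave $U$, a Taylor polynomial of degree $O(d^2D+P)$ realizes $U(\omega t)$ with error $2^{-P}$ and radius $0$. This covers $f<d^2$.

Otherwise write $f=\omega d^j$ with $d\le\omega<d^2$, so that $j\le p/\log_2p$. Apply Lemma \ref{lem:mult} $j$ times. The number of variables is $(5K+5)^j2^{O(p)}=2^{O(p)}$, and the radius is $O(1/d)$. The error is at most $2^{O(pdD)}2^{-P}$. This is at most $2^{-3P/4}$, because $P=d^2$ and $D=p^{O(1)}$.

All degrees, and the logarithms of all scale factors and coefficient bounds, are $2^{O(p)}$. It is therefore enough to compute every coefficient, including those of the intermediate waves, to $2^{O(p)}$ bits. This changes the final polynomial by a negligible amount on the cube, and the couplings can be rounded so that they remain nonnegative.

The coefficients come from elementary functions, the contractions above, and Fourier or Taylor coefficients of functions that are analytic on a wider strip or disc. The contractions converge geometrically, and so does the trapezoidal rule for those coefficients. Within one use of Lemma \ref{lem:mult} these procedures are nested to constant depth. So each use takes time $2^{O(p)}$.
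\end{proof}

\section{Hardness at High Accuracy}

\subsection{Simple polynomials as Bethe free energies}

\begin{lemma}\label{lem:embed}
Let $G$ be a simple polynomial in $v$ variables with rational coefficients, and let $0<\eps<1$. In time polynomial in the size of $G$ and $\log(1/\eps)$, we can construct an associative model of maximum degree three, with parameters of polynomial magnitude, and rationals $\kappa>0$ and $C$, such that
\[
\min_{[0,1]^v}G-\eps\ \le\ F^*/\kappa+C\ \le\ \min_{[1/4,3/4]^v}G+\eps .
\]
\end{lemma}
\begin{proof}
For $l\ge2$ let $c_l=\frac1\pi\int_0^1\sqrt u\,(1-u)^{l-2}du=\Theta(l^{-3/2})$. Summing under the integral gives $\sum_lc_lq^l=\frac2\pi\big(q-\sqrt{q(1-q)}\arcsin\sqrt q\big)$. Adding the same identity at $1-q$ shows that
\[
R(q):=\frac2\pi-\sqrt{q(1-q)}-\sum_{l=2}^Lc_l\big(q^l+(1-q)^l\big)=\sum_{l>L}c_l\big(q^l+(1-q)^l\big).
\]
So $R\ge0$ on $[0,1]$, and $R=O((3/4)^L)$ on $[1/4,3/4]$.

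Choose $\Lambda$ so that $\Lambda c_l$ exceeds the modulus of every coefficient of $G$ by at least $1$, for $2\le l\le\deg G$. Then choose a polynomially large $L\ge\deg G$ with $v\Lambda R\le\eps/4$ on $[1/4,3/4]$. Now
\begin{equation}\label{eq:form}
G+\Lambda\sum_iR(q_i)=\text{affine terms}-\Lambda\sum_i\sqrt{q_i(1-q_i)}-\sum_Ma_MM(q),
\end{equation}
where every $a_M>0$ and every $M$ is of the form $q_i^l$, $(1-q_i)^l$ or $q_iq_j$. We build $\kappa$ times \eqref{eq:form}, up to a constant.

By adjusting the fields at its ends, an edge can be made to contribute either $Q_W(x,y)+\frac W2|x-y|$ or $Q_W(x,y)+W\max(x-y,0)$. For now allow $W=\infty$, so that these edges impose $x=y$ or $x\le y$. Since $Q_\infty(q,q)=S(q)$, a path of infinite equality edges contributes $-S(q)$ in total, just as a single variable does. Represent every variable by such a path, with at least three nodes, and attach at most one further edge to each node. The maximum degree is then three. We will use
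\begin{equation}\label{eq:phi}
0\le\phi(q-u)-\phi(q)+u(1+\log q)\le u^2/q\qquad(0\le u\le q).
\end{equation}

\emph{Square roots.} Close the path of $q_i$ into a cycle with one equality edge of finite weight $W_0$, where $2e^{-W_0/2}=\kappa\Lambda$. Writing $q=q_i$, the cycle contributes
\[
Q_{W_0}(q,q)-S(q)=\min_u\big[W_0u+2\phi(u)+\phi(q-u)-\phi(q)+\phi(1-q-u)-\phi(1-q)\big].
\]
By \eqref{eq:phi} this is at least $-\kappa\Lambda\sqrt{q(1-q)}$. For $q\in[1/4,3/4]$, the choice $u=e^{-W_0/2}\sqrt{q(1-q)}$ attains this bound up to $O(\kappa^2\Lambda^2)$.

\emph{Monomials.} Let $M=q_{i_1}\cdots q_{i_l}$, with repetitions allowed. Add a variable $u$ with field $\log(\kappa a_M)$, and one infinite edge $u\le q_{i_j}$ for each factor. The function $Q_\infty(u,q)$ is convex in $u$, with value $0$ and slope $\log(1/q)$ at $u=0$. Together with \eqref{eq:phi}, this gives $0\le Q_\infty(u,q)+u\log q\le u^2/q$. So the added terms satisfy
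\[
-u\log(\kappa a_M)-S(u)+\sum_jQ_\infty(u,q_{i_j})\ \ge\ u\log\frac u{\kappa a_MM}-u\ \ge\ -\kappa a_MM .
\]
For $q\in[1/4,3/4]^v$, the choice $u=\kappa a_MM$ attains this bound up to $O(l\kappa^2a_M^2)$. For $(1-q_i)^l$, apply the same construction to the flipped variables. Flipping both ends of an edge keeps it associative.

Fields supply the linear terms. Choose $\kappa$, with $\log(1/\kappa)$ polynomial, so that these fields are at most $1$ in magnitude and the quadratic errors total at most $\kappa\eps/4$. The claim now holds for the model with infinite edges, with error $\eps/2$.

\emph{Finite weights.} Replace $\infty$ by a common weight $W$. Given any point, let $s$ be the sum of its constraint violations. Make each path constant, and then move each added variable until it satisfies its inequalities. This gives a feasible point within $O(s)$ in every coordinate.

By Lemma \ref{lem:edge}, the terms other than the penalties change by at most $C's(1+\max(0,\log(1/s)))$, where $C'$ is polynomially bounded and independent of $W$. The penalties at the original point are at least $Ws/2$. Minimizing over $s$ shows that, for $W\ge2C'$, violating the constraints gains at most $C'e^{-W/(2C')}$. Replacing $Q_\infty$ by $Q_W$ changes each edge term by at most $e^{-W/2}$. So a polynomially large $W$ changes the optimum by at most $\kappa\eps/4$.

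Finally, $F^*$ is $1$-Lipschitz in each parameter, so all numbers can be rounded to polynomially many bits.
\end{proof}

\subsection{The reduction}

\begin{theorem}\label{thm:hard}
Take a graph on $N$ vertices and an integer $2\le\ell\le\log N/\log\log N$. In time $N^{O(1)}$ we can construct an associative binary pairwise model of maximum degree three, with parameters of magnitude $N^{O(1)}$, and rationals $\tau$ and $\eps\ge2^{-N^{O(1)}}$, such that
\[
F^*<\tau-\eps\ \text{ if the graph has an $\ell$-clique},\qquad F^*>\tau+\eps\ \text{ otherwise}.
\]
Consequently, if $F^*$ can be approximated within $\eps$ on such models in time polynomial in the input size and $\log(1/\eps)$, then $\mathrm{FPT}=\mathrm W[1]$.
\end{theorem}
\begin{proof}
We may assume $N$ is large. Number the vertices $0,\dots,N-1$, and put $h=N^3$. Define
\[
B_a(\vartheta)=\cos^{2h}\Big(\frac{\vartheta-2\pi a/N}2\Big),\qquad\vartheta_i=20(4N)^it\quad(0\le i<\ell),
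\]
\[
\Pi(t)=\sum_{i<j}\ \sum_{(a,b)}B_a(\vartheta_i)B_b(\vartheta_j).
\]
The inner sum is over ordered pairs of vertices that are equal or not adjacent.

Suppose there is no $\ell$-clique. For any $t$, choose for each $i$ a vertex $a$ whose angle $2\pi a/N$ is nearest to $\vartheta_i$. Some pair of chosen vertices occurs in the sum. So $\Pi(t)\ge\Pi_0:=\cos^{4h}(\pi/(2N))=e^{-O(N)}$.

Suppose instead that $a_0,\dots,a_{\ell-1}$ is a clique. Since $20/3>2\pi$, there is $t\in[1/3,2/3]$ with
\[
20t\equiv\frac{2\pi}N\sum_ja_j(4N)^{-j}\pmod{2\pi}.
\]
Then each $\vartheta_i$ is within $\pi/(2N)$ of $2\pi a_i/N$, modulo $2\pi$. So every term of $\Pi(t)$ has a factor at most $\cos^{2h}(3\pi/(4N))$. Since $\log\cos x=-x^2/2+O(x^4)$,
\[
\Pi(t)/\Pi_0\le\ell^2N^2e^{-\pi^2N/16+o(1)}\le1/4 .
\]

Expand $\Pi$ as a sum of $N^{O(1)}$ terms $a\cos(ft+\alpha)$, with $0\le a\le N^{O(1)}$ and $0\le f\le40h(4N)^\ell$. The logarithm of this frequency bound is $O(\log^2N/\log\log N)$. So Theorem \ref{thm:cos} applies with some $p=O(\log N)$, which we take large enough that $P\ge N^2$.

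Add the realizations of all the terms, sharing only the variable $t$. This gives a simple polynomial $G$ that realizes $\Pi$ with radius $1/12$ and error $o(\Pi_0)$. Without a clique, $G\ge\frac9{10}\Pi_0$ on the unit cube. With a clique, $G\le\frac13\Pi_0$ at a point with all coordinates in $[1/4,3/4]$. Lemma \ref{lem:embed}, with error about $\Pi_0/10$, gives the model and the gap.

An algorithm as in the statement would decide the clique problem in time $N^{O(1)}$, with one fixed exponent, for all $\ell\le\log N/\log\log N$. For larger $\ell$, $N$ is bounded by a function of $\ell$, and exhaustive search suffices. The clique problem would then be fixed parameter tractable. It is $\mathrm W[1]$-complete \cite{DF}.
\end{proof}

\section{Conclusion \& Extensions}

We have shown that one uniform mesh serves all associative binary pairwise models, and that the resulting graph cut can be made sparse. This gives a strongly polynomial approximation scheme for the global Bethe optimum, answering the question raised in \cite{WJ13}. Flipping variables changes $F$ only by a constant \cite{WJ13}, so Theorem \ref{thm:main} also covers every model that can be made associative by flips.

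Theorem \ref{thm:hard} shows that polynomial dependence on $\log(1/\eps)$ is out of reach unless $\mathrm{FPT}=\mathrm W[1]$. The reduction is deterministic, so a randomized algorithm of this kind would likewise give a randomized fixed parameter algorithm for cliques. We have not shown that the factor $1/\eps$ in Theorem \ref{thm:main} is optimal. Also, our hard models have polynomially large parameters, and the proof does not cover models whose degrees and parameters are all bounded by a constant.

\end{document}
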